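# Optimal Weighted Nash Gaps of Continuous Learning Algorithms in Stochastic Games under the Minty Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted averages of Nash gaps in general-sum stochastic games whose pseudo gradient is $L$-Lipschitz, satisfies gradient domination and admits a Minty solution, on a parameter set of diameter at most $D$. For the weights $k^{1/2}$, Chen and Li (2022) give a bound of order $K^{-1/4}$ after $K$ outer iterations. We consider all deterministic algorithms whose queries and outputs depend continuously on exact values and pseudo gradients. Fix any number $n$ of queries and any positive vector $(\epsilon_1,\dots,\epsilon_K)$ of Euclidean norm at most $LD^2/800$. On a suitable parameter set of dimension $O(K^3(n+K))$, every such algorithm admits a two-agent game in which its $k$-th output has Nash gap at least $\epsilon_k$, for all $k$ simultaneously. Consequently, for a fixed domination constant and every positive weight vector $w$, the optimal dimension-free weighted gap is of order $LD^2\|w\|_2/\|w\|_1$. The extra-gradient method attains this with $2K$ queries, and further queries do not help. For the weights of Chen and Li, the optimal rate is $K^{-1/2}$. The immediate rewards in our two-agent games are not bounded uniformly in $K$. We also prove a simultaneous lower bound for finite games with $3K$ agents and uniformly bounded payoffs.

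## 1. Introduction

Stochastic games (Shapley, 1953) model agents whose joint actions determine both their rewards and the evolution of a common state. Policy gradient methods let each agent improve a parameterized policy using the gradient of its own total reward. Convergence guarantees are known for zero-sum games (Daskalakis et al., 2020) and for Markov potential games (Leonardos et al., 2022). For general-sum games, Chen and Li (2022) assume that the Minty variational inequality of the pseudo gradient has a solution. They adapt the inexact proximal point method of Liu et al. (2021) and introduce *weighted asymptotic Nash equilibria*, for which a weighted average of the Nash gaps of the outer iterates tends to zero. With exact pseudo gradients, weights $k^{1/2}$ and $k$ inner steps in round $k$, their bound after $K$ rounds is of order $K^{-1/4}$.

This criterion counts outer iterates and leaves both the weights and the work in the inner loop to the designer. The analysis of the extra-gradient method under the Minty condition (Korpelevich, 1976; Dang and Lan, 2015) already yields order $K^{-1/2}$. One might hope to do much better by spending more effort on each iterate. For monotone games this works, because a single output can be made arbitrarily accurate by running longer (Cai et al., 2022).

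Existing lower bounds do not decide whether it works under the Minty condition. Oracle bounds such as those of Nemirovski and Yudin (1983) and Carmon et al. (2020) decay with the total number of queries. Cai et al. (2025) bound the average gap of the iterates from below, but for particular regularized learning rules in zero-sum games. Anagnostides et al. (2025) show that finding a Minty solution takes exponentially many queries, and that an approximate first-order equilibrium can nevertheless be found in polynomial time by an ellipsoid method. Milionis et al. (2023) and Biggar et al. (2026) study obstacles to Nash-convergent dynamics in unrestricted games.

In this paper, we settle the question for *continuous* algorithms with exact pseudo gradients and query budgets independent of the dimension. They include the exact-gradient algorithm of Chen and Li with inner loops of any prescribed length. They also include gradient, optimistic, anchored and averaged methods with prescribed step sizes. Let $L$ be the Lipschitz constant and $D$ the diameter, and fix the gradient domination constant.

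- The extra-gradient method keeps the sequence of Nash gaps in a Euclidean ball of radius $O(LD^2)$. We prove the converse: every positive vector in the ball of radius $LD^2/800$ can be forced as a coordinatewise lower bound on the gaps of any continuous algorithm (Theorem 5).
- The optimal weighted gap is therefore of order $LD^2\|w\|_2/\|w\|_1$ for every positive weight vector $w$ and every budget of at least $2K$ queries (Theorem 7).
- If the final answer is selected from several continuous algorithms, by any rule whatever, then order $(LD^2/\epsilon)^2$ candidates are necessary and sufficient for accuracy $\epsilon$ (Theorem 8).

These are worst-case statements. The hard game, its dimension and its immediate rewards depend on $K$, and the dimension also depends on the query budget. We know of no earlier lower bound for this criterion that is independent of the number of queries.

The proof gives each output a block of coordinates with a hidden direction $u_k$ and a strength $t_k\in[0,1]$. At strength zero the block is invisible to queries orthogonal to $u_k$. At strength one it pushes the agents toward the Minty solution. At every strength, being halfway to that solution causes a large gap. For one output, the intermediate value theorem would finish the argument. For $K$ outputs, switching on one block changes the queries from which all the other blocks must hide. We resolve this by letting the directions vary continuously with the strengths.

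Several ingredients are borrowed. Hiding a direction orthogonally to the queries goes back to Nemirovski and Yudin (1983). Extending a map face by face is standard in selection theory (Michael, 1956). Chase et al. (2023) use a related fixed-point argument to bound list sizes in replicable learning, and counting the continuous branches of an algorithm is due to Smale (1987). The upper bound is the known extra-gradient estimate, which we prove for completeness.

Section 2 formulates the problem and Section 3 constructs the games. Section 4 proves the lower bound, and Section 5 derives the optimal rates. Section 6 gives an example with finite action spaces, and Section 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $S^{m-1}$ is the unit sphere of $\mathbb R^m$, $[K]=\{1,\dots,K\}$, and $a_+=\max\{a,0\}$.

## 2. Problem Formulation

Consider an $N$-agent stochastic game with compact state and action spaces and discount factor $\gamma\in(0,1)$. Agent $i$ uses a stationary policy $\pi_{\theta_i}$ with $\theta_i\in\Theta_i$, and $\Theta=\prod_i\Theta_i$. Its total reward and the pseudo gradient are

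$$
J_i(\theta)=\mathbb E\Big[\sum_{l\ge0}\gamma^l r_i(s(l),a(l))\Big],\qquad F(\theta)=(F_i(\theta))_i=(-\nabla_{\theta_i}J_i(\theta))_i .
$$

Let $d^\theta$ be the density of the discounted state distribution. Define the individual and total Nash gaps by

$$
\Delta_i(\theta)=\max_{\theta_i'\in\Theta_i}J_i(\theta_i',\theta_{-i})-J_i(\theta),\qquad \operatorname{Gap}(\theta)=\sum_i\Delta_i(\theta).
$$

**Assumption 1.** The initial distribution does not depend on $\theta$, and the rewards are bounded. Each $\Theta_i$ is nonempty, compact and convex. The policy $\pi_{\theta_i}(a_i\mid s)$ is concave and continuously differentiable in $\theta_i$. The score $\nabla_{\theta_i}\log\pi_{\theta_i}(a_i\mid s)$ is bounded and Lipschitz in $\theta_i$, uniformly in $(s,a_i)$. Finally, $d^\theta>0$ for every $\theta$.

**Assumption 2 (Minty condition).** There is $\theta^*\in\Theta$ with $\langle F(\theta),\theta-\theta^*\rangle\ge0$ for all $\theta\in\Theta$.

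**Assumption 3 (Gradient domination).** For a constant $M\ge1$ and all $i$ and $\theta$,

$$
\Delta_i(\theta)\le M\max_{\theta_i'\in\Theta_i}\langle F_i(\theta),\theta_i-\theta_i'\rangle .
$$

Assumptions 1 and 2 are those of Chen and Li. We use the sign of the Minty inequality that appears in their proofs. They state gradient domination as a lemma, whereas we impose it directly. Let $\mathcal G(L,D,M)$ be the class of games that satisfy Assumptions 1–3, with $F$ being $L$-Lipschitz and $\operatorname{diam}\Theta\le D$.

An oracle call at $q\in\Theta$ returns $O(q)=(J_1(q),\dots,J_N(q),F(q))$.

**Definition 1.** A *continuous $(n,K)$-algorithm* on $\Theta$ makes queries and returns outputs according to

$$
q_j=A_j(O(q_1),\dots,O(q_{j-1})),\quad j\in[n],\qquad
\theta^k=B_k(O(q_1),\dots,O(q_n)),\quad k\in[K],
$$

where $A_j$ and $B_k$ are continuous maps into $\Theta$.

The algorithm may be centralized, and every output may use all the answers. The maps may depend on $\Theta$, the class constants and the weights. The exact-gradient algorithm of Chen and Li composes projections, affine maps and evaluations of $F$. With initial points fixed or chosen continuously, its outer iterates are therefore outputs of this kind.

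**Definition 2.** For positive weights $w=(w_1,\dots,w_K)$, the *weighted Nash gap* of the outputs is

$$
W(w)=\max_i\frac{\sum_{k=1}^K w_k\Delta_i(\theta^k)}{\sum_{k=1}^K w_k}.
$$

A weighted asymptotic Nash equilibrium is a sequence for which this quantity tends to zero as $K\to\infty$.

## 3. Construction of the Stochastic Games

We first show that polynomial total rewards can be realized within Assumption 1.

**Lemma 1.** *Let $\Theta_1,\Theta_2$ be nonempty compact convex subsets of the unit ball of $\mathbb R^d$. For $l\in[r]$, let $z_l=\langle e_l,\theta_{i(l)}\rangle$, where $\|e_l\|=1$ and $i(l)\in\{1,2\}$. Let $P_1,P_2$ be polynomials in $r$ variables of degree at most $p$. For every $\gamma\in(0,1)$, there is a two-agent game satisfying Assumption 1 with $J_i=P_i(z_1,\dots,z_r)$.*

*Each agent has two actions and a policy affine in its parameter. The score is bounded by $1$ and is $1$-Lipschitz, and $d^\theta\le2d^{\theta'}$ for all $\theta,\theta'$. The state space and the policies depend only on $d,r,p$.*

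**Proof.** See Appendix B. ∎

Fix $K,n\ge1$ and put

$$
m=(K+1)^2(2n+2K+1),\qquad U=(S^{m-1})^K,\qquad C=[0,1]^K. \tag{1}
$$

Fix also $g\in(0,\infty)^K$ with $\|g\|\le1/2$. Write $\theta=(x,y)$ with blocks $x_k,y_k\in\mathbb R^m$, and let

$$
\Theta_1=\{x:\|x_k\|\le g_k\text{ for all }k\},\qquad \Theta_2=\{y:\|y\|\le1\}.
$$

By Lemma A.1, there is a polynomial $\psi$ such that

$$
\psi(0)=0,\qquad |\psi'|\le1,\qquad \psi(s)\ge(s-g_k)_+\quad\text{on }[-1,1],\text{ for all }k. \tag{2}
$$

For $t\in[0,1]$, let

$$
h_t(\xi)=(1-\xi)\big(t+(1-t)\xi^2\big).
$$

On $[-1,1]$ we have $0\le h_t(\xi)\le1-\xi$. Also, $h_t'(\xi)=-t-(1-t)\xi^2+2(1-t)\xi(1-\xi)$, so $|h_t'|\le5$ there.

For $(u,t)\in U\times C$, set

$$
\xi_k=\frac{\langle u_k,x_k\rangle}{g_k},\qquad \eta_k=\langle u_k,y_k\rangle .
$$

Both lie in $[-1,1]$. Let $\Gamma(u,t)$ be the game given by Lemma 1 with

$$
J_1=\sum_{k=1}^K g_k\,\xi_k\,\psi(\eta_k),\qquad
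J_2=\sum_{k=1}^K g_k\,h_{t_k}(\xi_k)\,\eta_k . \tag{3}
$$

The $k$-th blocks of its pseudo gradient are

$$
F_{1,k}=-\psi(\eta_k)\,u_k,\qquad F_{2,k}=-g_k\,h_{t_k}(\xi_k)\,u_k . \tag{4}
$$

**Lemma 2.** *Every $\Gamma(u,t)$ belongs to $\mathcal G(5,\sqrt5,1)$. Moreover, for all $\theta\in\Theta$ and $k\in[K]$,*

$$
\operatorname{Gap}(\theta)\ge\tfrac12\,g_k\,h_{t_k}(\xi_k). \tag{5}
$$

**Proof.** The sets $\Theta_1$ and $\Theta_2$ have diameters at most $1$ and $2$, so $\operatorname{diam}\Theta\le\sqrt5$. By (4), $F_1$ is a $1$-Lipschitz function of $y$ alone and $F_2$ is a $5$-Lipschitz function of $x$ alone. Hence $F$ is $5$-Lipschitz. Each $J_i$ is linear in the parameter of agent $i$, so Assumption 3 holds with equality for $M=1$.

Let $x_k^*=y_k^*=g_ku_k$. Then $\theta^*=(x^*,y^*)\in\Theta$ and $\|y^*\|\le1/2$. Using $0\le h_t(\xi)\le1-\xi$ and (2),

$$
\begin{aligned}
\langle F(\theta),\theta-\theta^*\rangle
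&=\sum_k g_k\big[\psi(\eta_k)(1-\xi_k)+h_{t_k}(\xi_k)(g_k-\eta_k)\big]\\
&\ge\sum_k g_k(1-\xi_k)\big[\psi(\eta_k)-(\eta_k-g_k)_+\big]\ge0 .
\end{aligned}
$$

This is Assumption 2.

By linearity in each agent's own parameter, $\operatorname{Gap}(\theta)=\max_{\theta'\in\Theta}\langle F(\theta),\theta-\theta'\rangle$. Restricting to $\theta'=(x^*,y')$ gives

$$
\operatorname{Gap}(\theta)\ge\langle F(\theta),\theta-\theta^*\rangle+\max_{\|y'\|\le1}\langle F_2(\theta),y^*-y'\rangle\ge\tfrac12\|F_2(\theta)\|.
$$

Together with (4), this proves (5). ∎

The two agents have different roles. Agent 1 moves a distance of order $g_k$ in block $k$, so $K$ blocks fit in a set of bounded diameter as long as $\|g\|$ is bounded. Agent 2 can move a constant distance, which converts a gradient of size $g_k$ into a Nash gap of the same order.

## 4. Lower Bound with Exact Pseudo Gradients

We isolate the property of these games that the argument needs. Let $m,U,C$ be as in (1), and let $\Theta$ be compact. Suppose that continuous maps $\theta\mapsto x_k(\theta),y_k(\theta)\in\mathbb R^m$ are given, and put

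$$
\ell_k(\theta,u_k)=\max\big\{|\langle u_k,x_k(\theta)\rangle|,\ |\langle u_k,y_k(\theta)\rangle|\big\}.
$$

**Definition 3.** A family of games on $\Theta$, indexed by $(u,t)\in U\times C$, is a *block family* if its oracle can be written as

$$
O(\theta)=\sum_{k=1}^K O_k(\theta,u_k,t_k),
$$

where each $O_k$ is continuous and $O_k(\theta,u_k,0)=0$ whenever $\ell_k(\theta,u_k)=0$.

Since $\psi(0)=h_0(0)=0$, equations (3) and (4) show that the games $\Gamma(u,t)$ form a block family.

Fix a block family and a continuous $(n,K)$-algorithm. List the $n$ queries followed by the $K$ outputs as $q_1(u,t),\dots,q_{n+K}(u,t)$. These points depend continuously on $(u,t)$. Define

$$
\mu_k(u,t)=\max_{j\le n+K}\ell_k(q_j(u,t),u_k).
$$

The next lemma keeps all blocks of strength zero nearly hidden, whatever the other blocks reveal.

**Lemma 3.** *For every $\delta>0$, there is a continuous map $u:C\to U$ such that $\mu_k(u(t),t)<\delta$ whenever $t_k=0$.*

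**Proof.** For $Z\subseteq[K]$, let

$$
C_Z=\{t\in C:t_k=0\text{ for all }k\in Z\}.
$$

Let $q_j^Z(u,t)$ be the points that the algorithm produces when the terms $O_k$, $k\in Z$, are deleted from the oracle. They are continuous in $(u,t)$ and do not depend on $(u_k)_{k\in Z}$. For nonempty $Z$, put

$$
\lambda^Z(u,t)=\max_{k\in Z}\max_{j\le n+K}\ell_k(q_j^Z(u,t),u_k),\qquad \mu^Z=\max_{k\in Z}\mu_k .
$$

*Step 1: comparison of the two runs.* Let $t\in C_Z$, and suppose that either $\lambda^Z(u,t)=0$ or $\mu^Z(u,t)=0$. If the two runs agree on their first $j$ queries, then the deleted terms vanish at those queries. The answers therefore agree, and so does the next point. By induction the runs coincide, and both $\lambda^Z$ and $\mu^Z$ vanish.

Thus $\lambda^Z$ and $\mu^Z$ are continuous nonnegative functions with the same zero set on the compact set $U\times C_Z$. Given $\delta>0$, compactness provides $\delta_1>0$, and then $\delta_2\in(0,\delta]$, such that on $U\times C_Z$, for every nonempty $Z$,

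$$
\lambda^Z<2\delta_1\ \Longrightarrow\ \mu^Z<\delta,\qquad\qquad
\mu^Z<\delta_2\ \Longrightarrow\ \lambda^Z<\delta_1 . \tag{6}
$$

*Step 2: the induction statement.* Split $\mathbb R^m$ into orthogonal subspaces $E_0,\dots,E_K$, each of dimension $(K+1)(2n+2K+1)$. Let $\Sigma_r$ be the set of $t\in C$ with at most $r$ nonzero coordinates. We prove the following statement for $r=0,\dots,K$.

> For every $\delta>0$, there is a continuous map $u:\Sigma_r\to U$, with all components in $E_0\oplus\dots\oplus E_r$, such that $\mu_k(u(t),t)<\delta$ whenever $t\in\Sigma_r$ and $t_k=0$.

The case $r=K$ is the lemma.

For $r=0$, we have $\Sigma_0=\{0\}$. Take $Z=[K]$, so that the points $q_j^Z$ do not depend on $u$. Choose a unit vector $u_k\in E_0$ orthogonal to the $2(n+K)$ vectors $x_k(q_j^Z)$ and $y_k(q_j^Z)$. Then $\lambda^Z=0$, and Step 1 gives $\mu^Z=0$.

*Step 3: extension across a face.* Let $r\ge1$ and $\delta>0$, and take $\delta_1,\delta_2$ from (6). Apply the statement for $r-1$ with tolerance $\delta_2$ to obtain $u$ on $\Sigma_{r-1}$.

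The set $\Sigma_r$ is the union of the faces $C_Z$ with $|Z|=K-r$. Two such faces meet only inside $\Sigma_{r-1}$, so we may extend $u$ to each of them separately. Fix one, and let $\tau(t)=\min_{k\notin Z}t_k$. On this face, $\tau(t)=0$ exactly when $t\in\Sigma_{r-1}$.

First extend $u$ continuously by

$$
u(t)=u\big(t-\tau(t)\mathbf 1_{[K]\setminus Z}\big).
$$

Its components still lie in $E_0\oplus\dots\oplus E_{r-1}$. If $Z$ is empty, this extension suffices, because no coordinate of $t$ vanishes when $\tau(t)>0$.

Suppose that $Z$ is nonempty. Where $\tau(t)=0$, the induction hypothesis and (6) give $\lambda^Z(u(t),t)<\delta_1$. By compactness, there is $\rho>0$ such that the same inequality holds wherever $\tau(t)\le\rho$.

For each $k\in Z$, Lemma A.2 gives a continuous unit vector field $v_k:C_Z\to E_r$ with

$$
\ell_k\big(q_j^Z(u(t),t),v_k(t)\big)<\delta_1\qquad\text{for all }j\le n+K\text{ and }t\in C_Z .
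$$

Put $\alpha(t)=\frac\pi2\min\{1,\tau(t)/\rho\}$ and define

$$
\tilde u_k(t)=\begin{cases}\cos\alpha(t)\,u_k(t)+\sin\alpha(t)\,v_k(t),&k\in Z,\\ u_k(t),&k\notin Z.\end{cases}
$$

These are unit vectors, because $v_k(t)\perp u_k(t)$. Only components indexed by $Z$ have changed, so the points $q_j^Z$ are unchanged.

If $\tau(t)\le\rho$, then $u_k(t)$ and $v_k(t)$ each contribute less than $\delta_1$ to $\lambda^Z(\tilde u(t),t)$. If $\tau(t)>\rho$, then $\tilde u_k(t)=v_k(t)$. Hence $\lambda^Z(\tilde u(t),t)<2\delta_1$ on the whole face, and (6) gives $\mu^Z(\tilde u(t),t)<\delta$.

Where $\tau(t)>0$, the zero coordinates of $t$ are exactly those in $Z$, so this is the required bound. Where $\tau(t)=0$, we have $\tilde u=u$, and the bound follows from $\delta_2\le\delta$. This completes the induction. ∎

**Lemma 4.** *For $k\in[K]$, let $\phi_k:\Theta\times S^{m-1}\to\mathbb R$ be continuous and positive wherever $\ell_k=0$. Then there is $(u,t)\in U\times C$ such that the outputs satisfy, for every $k$,*

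$$
\phi_k(\theta^k,u_k)=0,\qquad\text{or}\qquad t_k=1\ \text{ and }\ \phi_k(\theta^k,u_k)\ge0 . \tag{7}
$$

**Proof.** By compactness, there is $\delta>0$ such that $\ell_k<\delta$ implies $\phi_k>0$, for every $k$. Take the map $u(t)$ from Lemma 3. Let $\theta^k(t)$ be the $k$-th output on the game indexed by $(u(t),t)$, and write $f_k(t)=\phi_k(\theta^k(t),u_k(t))$. Then $f_k$ is continuous, and $f_k(t)>0$ whenever $t_k=0$.

Define $T:C\to C$ by

$$
T_k(t)=\min\{1,(t_k+f_k(t))_+\}.
$$

By Brouwer's theorem, $T$ has a fixed point $t$. No coordinate of $t$ is zero, since $t_k=0$ would give $T_k(t)>0$. If $0<t_k<1$, then $f_k(t)=0$. If $t_k=1$, then $f_k(t)\ge0$. ∎

**Theorem 5.** *Let $K,n\ge1$, $L,D>0$ and $\gamma\in(0,1)$. Let $\epsilon_1,\dots,\epsilon_K>0$ satisfy*

$$
\Big(\sum_{k=1}^K\epsilon_k^2\Big)^{1/2}\le\frac{LD^2}{800}.
$$

*There is a parameter set $\Theta=\Theta_1\times\Theta_2$ of dimension $2K(K+1)^2(2n+2K+1)$ with the following property. For every continuous $(n,K)$-algorithm on $\Theta$, some two-agent game in $\mathcal G(L,D,1)$ with discount factor $\gamma$ satisfies*

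$$
\operatorname{Gap}(\theta^k)\ge\epsilon_k\qquad\text{for all }k\in[K].
$$

**Proof.** Multiplying the parameters by $a>0$ and the rewards by $b>0$ multiplies $L$ by $b/a^2$, $D$ by $a$, and all gaps by $b$. It preserves the assumptions and the continuity of algorithms. We may therefore assume that $L=5$ and $D=\sqrt5$.

Put $g_k=16\epsilon_k$, so that $\|g\|\le16\cdot25/800=1/2$. Apply Lemma 4 to the games $\Gamma(u,t)$ with $\phi_k=\frac12-\xi_k$.

Consider the value of $\xi_k$ at the output $\theta^k$. In the first case of (7), $\xi_k=1/2$, and

$$
h_{t_k}(\xi_k)=\tfrac12\Big(t_k+\tfrac{1-t_k}{4}\Big)\ge\tfrac18 .
$$

In the second case, $t_k=1$ and $\xi_k\le1/2$, so $h_{t_k}(\xi_k)=1-\xi_k\ge1/2$. In both cases, (5) gives $\operatorname{Gap}(\theta^k)\ge g_k/16=\epsilon_k$. ∎

**Remark 1.** For given $K,n,\epsilon$, all the hard games have the same states, actions and policies. Only the initial density, the transition density and the rewards are unknown. Their distribution mismatch coefficient is at most $2$. In the normalization $L=5$, $D=\sqrt5$, they also satisfy $\|F\|\le\sqrt2$, by (2) and (4). The immediate rewards are not bounded uniformly in $\epsilon$. Thus $L$ is a Lipschitz constant of $F$ itself, not the larger estimate that Chen and Li derive from a reward bound.

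## 5. Optimal Weighted Nash Gaps

Let $\Pi$ be the Euclidean projection onto $\Theta$. Starting from $z^1\in\Theta$, the extra-gradient method sets

$$
\theta^k=\Pi\Big(z^k-\frac{F(z^k)}{2L}\Big),\qquad z^{k+1}=\Pi\Big(z^k-\frac{F(\theta^k)}{2L}\Big). \tag{8}
$$

This is a continuous $(2K,K)$-algorithm. Since $\Theta$ is a product, each agent can run it using only its own block of $F$. The following estimate is known in substance (Dang and Lan, 2015).

**Proposition 6.** *On every game in $\mathcal G(L,D,M)$, the iterates (8) satisfy*

$$
\operatorname{Gap}(\theta^k)\le3MLD\|z^k-\theta^k\|,\qquad \sum_k\|z^k-\theta^k\|^2\le\tfrac43D^2 .
$$

*In particular, $\sum_k\operatorname{Gap}(\theta^k)^2\le12M^2L^2D^4$.*

**Proof.** See Appendix B. ∎

For fixed $M$, Theorem 5 and Proposition 6 determine the gap sequences that can be forced, up to the radius of a Euclidean ball. Duality now gives the answer for all weights.

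**Theorem 7.** *Let $w\in(0,\infty)^K$.*

1. *On every game in $\mathcal G(L,D,M)$, the method (8) satisfies*
$$
W(w)\le\sqrt{12}\,MLD^2\,\frac{\|w\|_2}{\|w\|_1}.
$$

2. *For every $n$, there is a parameter set of dimension $O(K^3(n+K))$ on which every continuous $(n,K)$-algorithm satisfies*
$$
W(w)\ge\frac{LD^2}{1600}\,\frac{\|w\|_2}{\|w\|_1}
$$
*for some two-agent game in $\mathcal G(L,D,1)$.*

**Proof.** Part 1 follows from $\Delta_i\le\operatorname{Gap}$, Proposition 6 and the Cauchy–Schwarz inequality.

For part 2, apply Theorem 5 with $\epsilon_k=LD^2w_k/(800\|w\|_2)$. This gives

$$
\sum_kw_k\operatorname{Gap}(\theta^k)\ge\frac{LD^2}{800}\|w\|_2 .
$$

One of the two agents accounts for at least half of the left side. ∎

**Remark 2.** Fix $L,D,M$, and consider continuous algorithms whose budgets and guarantees do not depend on the dimension.

- For $w_k=k^a$ with fixed $a\ge0$, the optimal rate is of order $K^{-1/2}$. The exponent $1/4$ of Chen and Li can therefore be raised to $1/2$ and no further, however long the inner loops are. Other weights do not help, since $\|w\|_2/\|w\|_1\ge K^{-1/2}$.
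- The average gap over the last $H$ iterates has worst-case order at least $H^{-1/2}$, however many iterates precede them. To see this, regard only those $H$ iterates as outputs.
- For a probability vector $p$, we have $\max_kp_k\le\|p\|_2\le(\max_kp_k)^{1/2}$. Hence an infinite weight sequence admits a guarantee tending to zero uniformly over the class if and only if
$$
\frac{\max_{k\le K}w_k}{\sum_{k\le K}w_k}\longrightarrow0 .
$$

Chen and Li obtain a single answer by drawing an iterate at random. Another common choice is to return the iterate with the smallest residual. Both methods select among continuous algorithms, and the next theorem gives the cost of any such selection.

**Theorem 8.** *For all $K,n\ge1$, there is a parameter set on which the following holds. For any $K$ continuous $(n,1)$-algorithms, there is one two-agent game in $\mathcal G(L,D,1)$ on which all $K$ outputs have Nash gap at least $LD^2/(800\sqrt K)$.*

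*Conversely, on every game in $\mathcal G(L,D,M)$, the iterate among the first $K$ of (8) that minimizes $\|z^k-\theta^k\|$ has Nash gap at most $\sqrt{12}\,MLD^2/\sqrt K$.*

**Proof.** Running the $K$ algorithms in succession gives a continuous $(Kn,K)$-algorithm. Apply Theorem 5 with $\epsilon_k=LD^2/(800\sqrt K)$. The converse follows from Proposition 6. ∎

Suppose that an algorithm becomes continuous once $b$ bits are fixed. The bits may be random, may be outcomes of tests, or may come from an adviser who knows the game. By Theorem 8 with $K=2^b$, a dimension-free guarantee $\operatorname{Gap}\le\epsilon$ requires

$$
b\ge2\log_2(LD^2/\epsilon)-20 ,
$$

even if the guarantee is only in expectation. Conversely, $2\log_2(MLD^2/\epsilon)+O(1)$ bits suffice when $\epsilon\le LD^2$, because they can name an iterate of (8).

## 6. Example with Finite Action Spaces

Simultaneous lower bounds also hold for games with one state, bounded payoffs and direct parameterization. Here $\theta_i$ is a mixed strategy, and $-F_i(\theta)$ lists the expected payoffs of the actions of agent $i$. Direct parameterization has an unbounded score, but Chen and Li include it in a remark on their exact-gradient theorem.

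**Theorem 9.** *Let $K,n\ge1$, and let $m$ be as in (1). There are finite action sets for $3K$ agents, each of size at most $2m$, with the following property. For every continuous $(n,K)$-algorithm, there is a zero-sum game with payoffs in $[-4,4]$ that satisfies Assumption 2 and for which*

$$
\max_i\Delta_i(\theta^k)\ge\tfrac1{12}\qquad\text{for all }k\in[K].
$$

**Proof.** Divide the agents into $K$ triples. In triple $k$, the first two agents choose among the signed coordinate vectors of $\mathbb R^m$, with mean actions $x_k$ and $y_k$. The third chooses from $\{-1,1\}^2$, with mean action $(a_k,b_k)$. For $(u,t)\in U\times C$, put

$$
\xi_k=\frac{\langle u_k,x_k\rangle}{\|u_k\|_\infty},\qquad
\eta_k=\frac{\langle u_k,y_k\rangle}{\|u_k\|_\infty},
$$

$$
c_k=\big(t_k+(1-t_k)\eta_k\big)(\xi_k-1),\qquad
c_k'=\big(t_k+(1-t_k)\xi_k\big)(\eta_k-1).
$$

Give the three agents the payoffs

$$
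c_ka_k,\qquad c_k'b_k,\qquad -c_ka_k-c_k'b_k .
$$

These are affine in each mixed strategy, sum to zero, and lie in $[-4,4]$. Multiplying the immediate rewards by $1-\gamma$ makes them the total rewards of a one-state game. If $t_k=\xi_k=\eta_k=0$, every action of every agent in triple $k$ has expected payoff zero. Hence this is a block family.

Define $\theta^*$ by letting the first two agents of each triple choose an action with $\xi_k=1$ and $\eta_k=1$, respectively, and letting the third play uniformly. Each of these strategies earns zero against all opponents. Therefore

$$
\langle F(\theta),\theta-\theta^*\rangle=\sum_i\big[J_i(\theta_i^*,\theta_{-i})-J_i(\theta)\big]=0 ,
$$

which proves Assumption 2.

The first two agents can each secure zero, and the best response of the third earns $|c_k|+|c_k'|$. Since the current payoffs sum to zero, the three individual gaps sum to at least $|c_k|+|c_k'|$.

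Apply Lemma 4 with $\phi_k=\frac12-\min\{\xi_k,\eta_k\}$. At the output $\theta^k$, assume by symmetry that $\xi_k\le\eta_k$. Either $\xi_k=1/2\le\eta_k$, which gives $|c_k|\ge1/4$, or $t_k=1$ and $\xi_k\le1/2$, which gives $|c_k|\ge1/2$. In both cases, some agent of triple $k$ has gap at least $1/12$. ∎

## 7. Conclusion

For continuous algorithms with exact pseudo gradients, the square summability of the Nash gaps is the strongest dimension-free guarantee available in $\mathcal G(L,D,M)$, up to a factor depending on $M$. It determines the optimal weighted gap for every choice of weights. It also determines how many candidates are needed when one answer is selected from several continuous algorithms.

Three questions remain open. The first is the optimal exponent when the number of agents, the reward bound, the score bound and the discount factor are all fixed. The second is the sharp dependence on $M$. The third concerns Monte Carlo pseudo gradients, whose sampling noise is not covered by our lower bounds.

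## Appendix A. Supplementary Lemmas

**Lemma A.1.** *For every $\delta>0$, there is a polynomial $\psi$ with $\psi(0)=0$ such that $|\psi'(s)|\le1$ and $\psi(s)\ge(|s|-\delta)_+$ on $[-1,1]$.*

**Proof.** For an integer $\nu\ge1$, let

$$
p_\nu(s)=\frac{\int_0^s(1-r^2)^\nu\,dr}{\int_0^1(1-r^2)^\nu\,dr}.
$$

This is an odd polynomial with $0\le p_\nu\le1$ on $[0,1]$. The denominator is at least $1/(\nu+1)$. Hence, for $s\in(0,1]$,

$$
1-p_\nu(s)\le(\nu+1)(1-s^2)^\nu\longrightarrow0 .
$$

By bounded convergence, $\int_0^1(1-p_\nu)\le\delta$ for large $\nu$. Then $\psi(s)=\int_0^sp_\nu$ is even and has the required properties. ∎

**Lemma A.2.** *Let $Q$ be a cube of dimension at most $K$, and let $f_1,\dots,f_p:Q\to\mathbb R^m$ be continuous. Let $E\subseteq\mathbb R^m$ be a subspace of dimension $(K+1)(p+1)$. For every $\delta>0$, there is a continuous unit vector field $v:Q\to E$ such that $|\langle v(t),f_j(t)\rangle|<\delta$ for all $j$ and $t$.*

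**Proof.** Split $E$ into orthogonal subspaces $V_0,\dots,V_K$ of dimension $p+1$. Take a cubical grid on $Q$ so fine that each $f_j$ varies by less than $\delta/(K+1)$ on every cell, and form its barycentric subdivision. Each vertex $a$ of the subdivision is the center of a cell. Let $c(a)$ be the dimension of that cell. The vertices of any simplex have distinct values of $c(a)$.

At each vertex, choose a unit vector $v_a\in V_{c(a)}$ orthogonal to $f_1(a),\dots,f_p(a)$. If $\beta_a(t)$ are the barycentric coordinates of $t$, set

$$
v(t)=\sum_a\sqrt{\beta_a(t)}\,v_a .
$$

This map is continuous. The nonzero summands are orthogonal, so $\|v(t)\|=1$. There are at most $K+1$ of them, and therefore

$$
|\langle v(t),f_j(t)\rangle|\le\sum_a\sqrt{\beta_a(t)}\,\|f_j(t)-f_j(a)\|<\delta . \qquad\blacksquare
$$

## Appendix B. Proofs of Lemma 1 and Proposition 6

**Proof of Lemma 1.** Let $\mathcal W$ be the set of words $\omega$ over $[r]$ of length $|\omega|\le p$, including the empty word. Write

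$$
P_i=\sum_{\omega\in\mathcal W}c_{i,\omega}\prod_{l\le|\omega|}z_{\omega_l}.
$$

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. For a unit vector $e$, let $\nu_e$ be the mixture of the uniform distributions on $\mathbb B$ and on $\frac34e+\frac14\mathbb B$, with weights $1/3$ and $2/3$. It has positive density on $\mathbb B$ and mean $e/2$.

A state is a tuple $(\omega,j,\sigma,s)$, where $\omega\in\mathcal W$, $0\le j\le|\omega|+1$, $\sigma\in\{-1,1\}$ and $s\in\mathbb B$. Densities are taken with respect to the product of counting measure and Lebesgue measure. The game runs as follows.

1. Initially $\omega$ is uniform, $j=0$, and independently $\sigma=1$ with probability $2/3$.
2. At each time, $s$ is drawn afresh. Its law is $\nu_{e_{\omega_{j+1}}}$ if $j<|\omega|$, and is uniform otherwise.
3. Agent $i$ plays $a\in\{-1,1\}$ with probability $\frac12+\frac a4\langle s,\theta_i\rangle$.
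4. If $j=|\omega|$, agent $i$ receives $3|\mathcal W|(4/\gamma)^{|\omega|}c_{i,\omega}\sigma$. All other rewards are zero.
5. If $j<|\omega|$, the sign $\sigma$ is multiplied by the action of agent $i(\omega_{j+1})$. The counter $j$ then increases by one, unless it already equals $|\omega|+1$. The word never changes.

Given $\omega$, the actions that multiply $\sigma$ are independent of each other and of the initial sign. The $l$-th has mean $z_{\omega_l}/4$. Thus, at time $j\le|\omega|$,

$$
\mathbb E[\sigma\mid\omega]=\frac13\prod_{l\le j}\frac{z_{\omega_l}}4 .
$$

Discounting the reward at time $|\omega|$ and averaging over $\omega$ gives $J_i=P_i$.

At each time, the law of $(\omega,j,s)$ does not depend on $\theta$. Given these variables, each value of $\sigma$ has probability between $1/3$ and $2/3$. Every pair $(\omega,j)$ is visited with positive probability. It follows that $0<d^\theta\le2d^{\theta'}$.

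Finally, the score is $as/(2+a\langle s,\theta_i\rangle)$. Its denominator is at least $1$, so both the score and its derivative have norm at most $1$. ∎

**Proof of Proposition 6.** Write $z=z^k$, $\theta=\theta^k$ and $z^+=z^{k+1}$. The first projection in (8) gives, for every $\theta'\in\Theta$,

$$
\langle F(z),\theta-\theta'\rangle\le2L\langle z-\theta,\theta-\theta'\rangle . \tag{9}
$$

By Lipschitz continuity, $\langle F(\theta),\theta-\theta'\rangle\le3LD\|z-\theta\|$. Summing Assumption 3 over the agents proves the first claim.

The second projection and Assumption 2 give

$$
\begin{aligned}
\|z^+-\theta^*\|^2&\le\|z-\theta^*\|^2-\|z-z^+\|^2+\tfrac1L\langle F(\theta),\theta^*-z^+\rangle\\
&\le\|z-\theta^*\|^2-\|z-z^+\|^2+\tfrac1L\langle F(\theta),\theta-z^+\rangle .
\end{aligned}
$$

By (9) with $\theta'=z^+$,

$$
\tfrac1L\langle F(z),\theta-z^+\rangle\le\|z-z^+\|^2-\|z-\theta\|^2-\|\theta-z^+\|^2 .
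$$

By Lipschitz continuity,

$$
\tfrac1L\langle F(\theta)-F(z),\theta-z^+\rangle\le\tfrac14\|z-\theta\|^2+\|\theta-z^+\|^2 .
$$

Combining these inequalities gives

$$
\|z^+-\theta^*\|^2\le\|z-\theta^*\|^2-\tfrac34\|z-\theta\|^2 .
$$

Summing over $k$ proves the second claim. ∎
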